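\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\define}[1]{\textbf{#1}}

\begin{document}

\title{The Size of Ellipsoid Barcodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The persistent homology of a growing union of $N$ balls in $\R^n$ can be read off from the alpha complex, which has $O(N^{\lceil n/2\rceil})$ simplices. Canova, Kali\v{s}nik, Moser, Rieck and \v{Z}egarac replace the balls by ellipsoids aligned with estimated tangent spaces, and leave open whether alpha complexes can be adapted to make their filtrations smaller. We show that in the worst case no exact reduction is possible, however close to round the ellipsoids are. For every axis ratio $q>1$ and every degree $p$ up to the number of tangent directions, the barcode of the union can have $\Theta(N^{p+1})$ bars, a constant fraction of the number of all $p$-simplices. For the default ellipsoids this gives $\Theta(N^n)$ bars. The bound for balls also fails at a single scale: $N$ ellipsoids, each arbitrarily close to a unit ball, can enclose $\Omega(N^{n+1-\lfloor\sqrt{2n}\rfloor})$ voids. In $\R^4$ the resulting exponent $3$ is optimal and is attained by congruent ellipsoids. Finally, we show that ellipsoid barcodes can be approximated within any fixed factor by a filtration with $O(N)$ simplices.
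\end{abstract}

\tableofcontents

\section*{Introduction}

A standard way to extract shape from a point cloud is to grow a ball around each of its $N$ points and record the persistent homology of the union. The \v{C}ech complex models this union, but it eventually contains all $\binom{N}{p+1}$ simplices of dimension $p$. The alpha complex~\cite{Ede95} has the same barcode and, by the Upper Bound Theorem for polytopes, only $O(N^{\lceil n/2\rceil})$ simplices in $\R^n$. Edelsbrunner and Pach~\cite{EP23} showed that this size is forced by topology: the largest possible $p$-th Betti number of a union of $N$ balls is $\Theta(N^{\min\{p+1,\lceil n/2\rceil\}})$ for $p<n$.

For samples from manifolds it is natural to use ellipsoids stretched along tangent spaces instead. This idea goes back to Breiding et al.~\cite{BKSW18}, and Kali\v{s}nik and Le\v{s}nik~\cite{KL24} proved that a suitable union of such ellipsoids recovers the manifold. Canova et al.~\cite{CKMRZ} made the construction available for arbitrary point clouds by estimating tangent spaces with principal component analysis (PCA), and found that it often improves on balls in experiments. Giunti, Hill and Ye~\cite{GHY26} compute the scale at which several ellipsoids first meet. What is missing is a counterpart of the alpha complex. Finding one, in order to reduce the size of the filtration, is among the open problems of~\cite{CKMRZ}.

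We address this problem by bounding the barcode itself. Each bar in degree $p$ needs its own $p$-cell, so a lower bound on the number of bars applies to every filtered cell complex with that barcode, however it is defined. We prove the following.
\begin{itemize}
\item \emph{In the worst case, no exact model improves on the \v{C}ech-type complex by more than a constant factor.} For the ellipsoids of~\cite{CKMRZ}, with $m$ tangent directions and any axis ratio $q>1$, the maximum number of bars in each degree $p\le m$ is $\Theta(N^{p+1})$ (Theorem~\ref{thm:bars}). These are all the degrees in which an $m$-manifold can have homology. For the default $m=n-1$, the maximum size of the barcode jumps from $\Theta(N^{\lceil n/2\rceil})$ at $q=1$ to $\Theta(N^n)$ at every $q>1$.
\item \emph{Fixing the scale helps little.} A union of $N$ ellipsoids with all semi-axes in $[1/q,1]$ can have $\Omega(N^{n+1-\lfloor\sqrt{2n}\rfloor})$ voids (Theorem~\ref{thm:voids}). The exponent of the maximum Betti number is thus $n-O(\sqrt n)$, compared with $\lceil n/2\rceil$ for balls. In $\R^4$ it is exactly $3$, compared with $2$.
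\item \emph{Approximation removes the obstruction.} For every $\lambda>1$, both the \v{C}ech-type and the Rips-type ellipsoid filtration contain a $\lambda$-approximation of linear size (Theorem~\ref{thm:sparse}).
\end{itemize}

The first two statements are our main results. The third adapts the sparse filtrations of Sheehy~\cite{She13} and of Cavanna, Jahanseir and Sheehy~\cite{CJS15}.

Weighted and anisotropic Voronoi diagrams have long been known to be larger than ordinary ones~\cite{AE84,LS03}. Such bounds count the cells of one particular decomposition, and leave room for a smaller complex with the same homology. Many voids are easy to obtain from arbitrarily thin bodies arranged in a grid, and Aronov et al.~\cite{ACDG17} obtain $\Omega(N^3)$ voids in $\R^3$ from translates of a specially designed convex body. Our bodies are quadrics and are as close to balls as we wish.

Section~\ref{sec:prelim} introduces ellipsoid filtrations and two ways to certify that they carry many homology classes. Section~\ref{sec:limits} reduces the construction of point clouds to that of explicit polynomials. We treat barcodes in Section~\ref{sec:bars}, voids in Section~\ref{sec:voids} and approximations in Section~\ref{sec:sparse}.

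\section{Preliminaries: Ellipsoid Filtrations, Critical Sets and Traps}\label{sec:prelim}

Homology is taken over an arbitrary field. Implied constants may depend on all parameters except the number of ellipsoids.

\begin{definition}
A (growing) \define{ellipsoid} in $\R^n$ is a function $e(\xi)=(\xi-c)^TA(\xi-c)$ with $A$ symmetric and positive definite. At scale $\eps$ it occupies the set $E(\eps)=\{e\le\eps^2\}$. For $q>1$ and $1\le m<n$, it is a \define{$q$-ellipsoid with $m$ tangent directions} if $A$ has eigenvalue $1$ with multiplicity $m$ and eigenvalue $q^2$ with multiplicity $n-m$. If $m=n-1$ we call it a \define{$q$-spheroid}.
\end{definition}

We write $\gamma=q^2-1$ throughout, so a $q$-spheroid has $A=I+\gamma\nu\nu^T$ for a unit vector $\nu$. Following~\cite{CKMRZ}, a point cloud and an integer $k\ge n$ determine one $q$-ellipsoid centered at each point. Its tangent directions are the first $m$ principal directions of the $k$ nearest neighbors of the point. We call these the \define{PCA ellipsoids} of the cloud.

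For a finite family of functions $e_i\colon\R^n\to\R$ and a non-empty set $\sigma$ of indices, put
\[
\rho(\sigma)=\inf_{\xi\in\R^n}\max_{i\in\sigma}e_i(\xi).
\]

\begin{definition}
The \define{\v{C}ech-type complex} of a family of ellipsoids at scale $\eps$ consists of all $\sigma$ with $\bigcap_{i\in\sigma}E_i(\eps)\ne\emptyset$, that is, with $\rho(\sigma)\le\eps^2$. The \define{Rips-type complex} is the flag complex with the same edges.
\end{definition}

By the functorial nerve theorem for closed convex sets~\cite{BKRR23}, the \v{C}ech-type filtration and the unions $\bigcup_iE_i(\eps)$ have the same barcode. We call it the \define{barcode of the family} and denote its number of bars in degree $p$ by $b_p$. All bars have positive length. Clearly $b_p\le\binom{N}{p+1}$ for $N$ ellipsoids. A \define{void} is a bounded component of the complement of the union. By Alexander duality, the number of voids is the Betti number of the union in degree $n-1$.

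Our first certificate is modeled on the critical simplices of Bauer and Edelsbrunner~\cite{BE17}.

\begin{definition}\label{def:critical}
Let $(e_i)$ be a finite family of continuous functions on $\R^n$. A set $\sigma$ of at least two indices is \define{critical} if
\begin{enumerate}
\item[(C1)] the set of minimizers of $\max_{i\in\sigma}e_i$ is non-empty and compact;
\item[(C2)] at every minimizer, $e_j>\rho(\sigma)$ for all $j\notin\sigma$;
\item[(C3)] $\rho(\sigma\setminus\{i\})<\rho(\sigma)$ for all $i\in\sigma$.
\end{enumerate}
A \define{trap} is a compact set $Z$ such that $\min_ie_i$ is negative on $\partial Z$ and positive at some point of $Z$.
\end{definition}

Both notions are preserved by homeomorphisms of $\R^n$ and by multiplying all functions by one positive constant. Criticality is also preserved by adding one constant to all functions. Every trap contains a component of $\{\min_ie_i>0\}$, so $V$ pairwise disjoint traps give $V$ voids of $\bigcup_i\{e_i\le0\}$.

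\begin{lemma}[Critical Sets Give Bars]\label{lem:count}
If $N$ ellipsoids have $C$ critical sets of size $p+1$, then $b_p\ge C-\binom Np$.
\end{lemma}

\begin{proof}
Let $\sigma$ be critical. By (C3), $\rho$ is strictly smaller on its proper faces. It is strictly larger on its proper cofaces, since a minimizer for a coface with the same value would violate (C2). Fix a value $t$, and let $K=\{\rho\le t\}$ and $K'=\{\rho<t\}$. Each critical $p$-simplex with value $t$ spans a direct summand of the chain complex of $(K,K')$, so there are at most $\dim H_p(K,K')$ of them. By the long exact sequence of the pair, this dimension is the number of bars of degree $p$ born at this step plus the number of bars of degree $p-1$ that die at it. Summing over $t$ gives $C\le b_p+b_{p-1}\le b_p+\binom Np$.
\end{proof}

\begin{lemma}[Passing to Limits]\label{lem:limit}
Let $(e_i^\delta)$ be finite families of continuous functions. Suppose that as $\delta\to0$, each $e_i^\delta$ converges locally uniformly to a function $e_i$ or to $+\infty$. Consider the family of the finite limits.
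\begin{enumerate}
\item[(a)] A trap of the limit family is a trap of $(e_i^\delta)$ for all small $\delta$.
\item[(b)] If all $e_i^\delta$ are convex, a critical set of the limit family is critical for $(e_i^\delta)$ for all small $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) involves only strict inequalities on compact sets. For (b), let $h$ and $h^\delta$ be the maxima over $\sigma$, and let $S$ be the compact convex set of minimizers of $h$. Choose a compact convex neighborhood $U$ of $S$ on which all limits $e_j$ with $j\notin\sigma$ exceed $\rho(\sigma)$. Since $h>\rho(\sigma)$ on $\partial U$, for small $\delta$ the function $h^\delta$ is smaller on $S$ than anywhere on $\partial U$. By convexity it has minimizers, and they all lie in $U$. Hence $\min h^\delta\to\rho(\sigma)$, and (C1) and (C2) follow. For (C3), evaluate at a fixed point where all limit functions of $\sigma\setminus\{i\}$ are below $\rho(\sigma)$.
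\end{proof}

\section{Limits of Ellipsoids and Their Properties}\label{sec:limits}

In this section we show that it suffices to construct critical sets and traps for certain simple polynomials.

\subsection{From Polynomials to Spheroids}

We magnify spheroids near a boundary point, by $\delta^{-1}$ in some directions and by $\delta^{-2}$ in the others. Fix a splitting $\R^n=\R^d\times\R^{n-d}$ with coordinates $(x,w)$.

\begin{definition}
A \define{limit spheroid} is a function
\[
F(x,w)=|x|^2+\gamma\ip{\nu'}{x}^2+2\ip bw+2\ip ax+a_0,
\]
where $a$ and $a_0$ are arbitrary, and $\nu'$ extends to a unit vector $\nu=(\nu',\nu'')$ with
\begin{equation}\label{eq:unit}
|b|^2-\gamma q^{-2}\ip b{\nu''}^2=1.
\end{equation}
\end{definition}

\begin{lemma}[Realization]\label{lem:realize}
For every limit spheroid $F$ there are $q$-spheroids $e^\delta$ such that
\[
\delta^{-2}\bigl(e^\delta(\delta x,\delta^2w)-1\bigr)\longrightarrow F(x,w)
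\]
locally uniformly as $\delta\to0$.
\end{lemma}

\begin{proof}
Let $A=I+\gamma\nu\nu^T$, so that $A^{-1}=I-\gamma q^{-2}\nu\nu^T$. Put $g=s_\delta\cdot(\delta a,b)$, where $s_\delta>0$ is chosen to make $g^TA^{-1}g=1+\delta^2a_0$. By~\eqref{eq:unit}, $s_\delta\to1$. The spheroid with matrix $A$ and center $-A^{-1}g$ is
$e^\delta(\xi)=\xi^TA\xi+2\ip g\xi+1+\delta^2a_0$. Now substitute $\xi=(\delta x,\delta^2w)$.
\end{proof}

By Lemma~\ref{lem:limit}, critical sets of limit spheroids therefore give critical sets of $q$-spheroids, and disjoint traps give voids at scale $1$. We will use two kinds of limit spheroids.

\begin{example}\label{ex:one}
Let $n-d=1$ and $z=2w$. For $1\le s\le q$ and any coordinate $x_i$,
\[
|x|^2+(q^2/s^2-1)\,x_i^2\pm sz+(\text{an affine function of }x)
\]
is a limit spheroid. Indeed, take $b=\pm s$ and $\nu'$ along the $i$-th axis with $\gamma|\nu'|^2=q^2/s^2-1$. The left side of~\eqref{eq:unit} is then $s^2q^{-2}(1+\gamma|\nu'|^2)=1$.
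\end{example}

\begin{example}\label{ex:two}
Let $n-d\ge2$. Any $\nu'$ and $b$ with $|\nu'|^2\le\frac12$ and $1\le|b|^2\le(1-\gamma/(2q^2))^{-1}$ are allowed. Indeed, as $\nu''$ turns from orthogonal to parallel to $b$, the left side of~\eqref{eq:unit} moves from at least $1$ to at most $1$.
\end{example}

\subsection{From Ellipsoids to Point Clouds}

\begin{lemma}[Prescribing the PCA Ellipsoids]\label{lem:pca}
Let $k\ge n$. Suppose that $N_0$ $q$-ellipsoids $e_i$ with $m$ tangent directions have $b_p$ bars in degree $p$, and that the functions $e_i-1$ have $V$ disjoint traps. For every $N\ge(k+1)N_0$ there is a non-empty open set of clouds in $(\R^n)^N$ whose PCA ellipsoids have at least $b_p$ bars in degree $p$ and at least $V$ voids at scale $1$.
\end{lemma}

\begin{proof}
Repeating an ellipsoid changes neither the unions nor the traps. The values $\rho(\sigma)$ depend continuously on the ellipsoids, so by the stability theorem~\cite{CdSGO16} a sufficiently small perturbation cannot reduce the number of bars. It also preserves the traps, by Lemma~\ref{lem:limit}. In particular, we may assume that the centers $c_i$ are distinct.

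Let $L_i$ be the span of the tangent directions of $e_i$. Choose sets $C_i\subset L_i$ of at least $k+1$ points each, $N$ in total. Within each $C_i$, require that all distances are distinct and that any $m+1$ points are affinely independent. For small $\delta$, the $k$ nearest neighbors of a point of $\bigcup_i(c_i+\delta C_i)$ lie in its own cluster. As $k\ge m+1$, their first $m$ principal directions span $L_i$. The PCA ellipsoids are thus small translates of the $e_i$, with repetitions. They vary continuously under small perturbations of the cloud, because the neighbors stay the same, the $m$-th singular value is positive and the next one is zero.
\end{proof}

\section{Size of Ellipsoid Barcodes}\label{sec:bars}

The aim of this section is to prove the following theorem.

\begin{theorem}\label{thm:bars}
Fix $q>1$, $1\le p\le m<n$ and $k\ge n$. The maximum number of bars in degree $p$ in the barcode of the PCA ellipsoids of $N$ points in $\R^n$ is $\Theta(N^{p+1})$. For all large $N$, the lower bound holds on a non-empty open set of point clouds. For these clouds, every filtered cell complex with the same barcode has $\Omega(N^{p+1})$ cells of dimension $p$.
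\end{theorem}

Since the set is open, it contains clouds that are $k$-generic in the sense of~\cite{CKMRZ}. The theorem rests on one construction.

\begin{proposition}\label{prop:critical}
For all $q>1$, $n\ge2$ and $M\ge1$ there are $n$ groups of $M$ $q$-spheroids in $\R^n$ such that every choice of one spheroid from each group is critical.
\end{proposition}

The functions of two balls differ by an affine function. Those of two spheroids can differ by a convex quadratic along a line, which is negative only on a bounded interval. The members of a group can thus take turns on $M$ disjoint intervals. Placing these intervals in geometric progression gives each member enough slope to balance the other groups.

\subsection{The Planar Case}

\begin{proof}[Proof of Proposition~\ref{prop:critical} for $n=2$]
For $a>0$ let $\varphi_a(t)=q^2(t-a)^2-t^2$. It is negative exactly on the interval $I_a=\bigl(\frac{qa}{q+1},\frac{qa}{q-1}\bigr)$. Choose $M$ values of $a$ for which these intervals are disjoint. The two groups consist of the $q$-spheroids $|x|^2+\varphi_a(x_1)$ and $|x|^2+\varphi_a(x_2)$.

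Pick $a_1$ from the first group and $a_2$ from the second. The convex combination of the two functions with weights $\lambda_1,\lambda_2$ is minimized at
\[
x_i=\frac{\lambda_iq^2a_i}{1+\gamma\lambda_i},\qquad i=1,2.
\]
This is the left endpoint of $I_{a_i}$ for $\lambda_i=\frac1{q+1}$, and lies in $I_{a_i}$ for $\frac1{q+1}<\lambda_i\le1$. As $\lambda_1$ increases from $\frac1{q+1}$ to $\frac q{q+1}$, the difference $\varphi_{a_1}(x_1)-\varphi_{a_2}(x_2)$ therefore passes from positive to negative. For some intermediate weights the two terms are equal and negative. The corresponding point $x$ minimizes the maximum of the two functions, and it is the only minimizer by strict convexity. All other members have value at least $|x|^2$ there, which gives (C2). Condition (C3) holds because the two centers are distinct.
\end{proof}

\subsection{Higher Dimensions}

Let $n\ge3$. We use the limit spheroids of Example~\ref{ex:one}, with $x=(y,v)\in\R^{n-2}\times\R$. Each of the $n-1$ coordinates of $x$ carries one group. The members of the last group are distinguished by the parameter $s$ instead. We first construct the two groups that involve only $v$ and $z$. The remaining groups will act on them through a multiple of
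\[
P(v,z)=v^2-z.
\]
For $0\le u\le q-1$ put
\[
h_u(v,z)=\frac{q^2}{(q-u)^2}\,v^2+(q-u)z .
\]

\begin{lemma}[Two Groups]\label{lem:two}
There are $\mu>0$ and functions $f_1,\dots,f_M,g_1,\dots,g_M$, each of the form $h_u+(\text{an affine function of }v)$, such that every pair $\{f_j+\mu P,\ g_i+\mu P\}$ is critical in the family of all $f_j+\mu P$ and $g_i+\mu P$. Each function of this family is unbounded below.
\end{lemma}

\begin{proof}
Let
\[
r(u)=\frac{q^2}{(q-u)^2}-1-\frac{2u}q=\frac{3u^2}{q^2}+O(u^3).
\]
By strict convexity, $r(u)>0$ for $u>0$. For $0<\theta\le(q-1)/2$ set
\[
\mu=q-\theta,\qquad B=1+\mu+\frac{2\theta}q,\qquad\kappa=r(2\theta),\qquad\Gamma=\frac{2B^2}{\theta^2(2B+\kappa)}.
\]
Since $\Gamma\to\infty$ as $\theta\to0$, we can fix $\theta$ with $\Gamma>3/q^2$. In the coordinates $v$ and $\zeta=z-2v^2/q$ we have
\[
G_u:=h_u+\mu P=(B+r(u))v^2+(\theta-u)\zeta .
\]
For $a>0$ define
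\[
F_a=Bv^2-\theta\zeta+\phi_a(v),\qquad\phi_a(v)=\kappa(v-a)^2-4Ba(v-a).
\]
Then $F_a-G_{2\theta}$ is an affine function of $v$. Take $a_j=R^j$ with $R>1+4B/\kappa$, so that $\phi_{a_{j'}}(a_j)>0$ for $j'\ne j$. Take $u_i=\tau^i$ with $\tau>0$ small. We put $f_j=F_{a_j}-\mu P$ and $g_i=h_{u_i}$.

Fix $a=a_j$ and $u=u_i<\theta$. The slopes of $F_a$ and $G_u$ in $\zeta$ are non-zero and of opposite signs. So both functions are unbounded below, and for fixed $v$ their maximum is smallest exactly where they agree. Their common value there is $((\theta-u)F_a+\theta G_u)/(2\theta-u)$, a strictly convex quadratic in $v$ alone. This proves (C1) and (C3). The minimizer is given by
\begin{align*}
v-a&=-\frac{a\,(uB+\theta r(u))}{(\theta-u)(B+\kappa)+\theta(B+r(u))}=-\frac{aB}{\theta(2B+\kappa)}\,u+O(u^2),\\
\zeta&=\frac{\phi_a(v)-r(u)v^2}{2\theta-u}=\Gamma a^2u+O(u^2).
\end{align*}

We verify (C2) at this point as $\tau\to0$. For $a'=a_{j'}\ne a$ we have $F_{a'}-F_a\to\phi_{a'}(a)>0$. For $u'=u_{i'}$ we have
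\[
\frac{G_{u'}-G_0}{a^2u^2}=\frac{r(u')v^2-u'\zeta}{a^2u^2}
=\Bigl(\frac3{q^2}+o(1)\Bigr)\Bigl(\frac{u'}u\Bigr)^2-\bigl(\Gamma+o(1)\bigr)\frac{u'}u .
\]
This tends to $3/q^2-\Gamma<0$ if $i'=i$, to $0$ if $i'>i$, and to $+\infty$ if $i'<i$. Hence (C2) holds for all $M^2$ pairs once $\tau$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical} for $n\ge3$]
Take $\mu,f_j,g_i$ from Lemma~\ref{lem:two}, and put
\[
\Lambda=\frac\mu{1+\mu},\qquad c=\frac{2(n-2)}\Lambda,\qquad\chi_a(t)=\gamma(t-a)^2-ca(t-a).
\]
Fix $S>1+c/\gamma$, so that $\chi_{S^{j'}}(S^j)>0$ for $j'\ne j$. For large $T$, consider the $n$ groups
\[
|y|^2+f_j,\qquad|y|^2+g_j,\qquad|y|^2+P+\chi_{TS^j}(y_l)\quad(1\le l\le n-2),
\]
each indexed by $1\le j\le M$. All these functions have the form in Example~\ref{ex:one}, the last ones with $s=1$.

Choose members $f$ and $g$ of the first two groups and indices $j_l$ in the others. Put $\alpha_l=TS^{j_l}$, substitute $y_l=\alpha_l+\eta_l/\alpha_l$, and subtract $\sum_l\alpha_l^2$ from every function. As $T\to\infty$, the members of the last $n-2$ groups that were not chosen tend to $+\infty$, locally uniformly in $(\eta,v,z)$. With $\ell=2\sum_l\eta_l$, the remaining functions converge locally uniformly to
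\[
\ell+f_j,\qquad\ell+g_j,\qquad\ell+P-c\eta_l .
\]

We claim that the chosen set is critical in this limit family. Let $h=\max\{f,g\}$. The maximum of the chosen functions is at least the average of $\ell+h$, with weight $1-\Lambda$, and of the functions $\ell+P-c\eta_l$, with weight $2/c$ each. This average is
\[
(1-\Lambda)h+\Lambda P=(1-\Lambda)(h+\mu P).
\]
Equality holds exactly when $c\eta_l=P-h$ for all $l$. The minimizers are therefore those of $h+\mu P$, with $\eta$ determined by $(v,z)$. So (C1) and (C2) follow from Lemma~\ref{lem:two}. If we remove $f$ or $g$, the same computation applies with $h=g$ or $h=f$, and the infimum becomes $-\infty$. If we remove the function $\ell+P-c\eta_l$, we reach $-\infty$ by letting $\eta_l\to-\infty$. This proves (C3).

By Lemma~\ref{lem:limit}, all $M^n$ choices are critical for one sufficiently large $T$. Lemmas~\ref{lem:realize} and~\ref{lem:limit} then give the required $q$-spheroids.
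\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bars}]
The upper bound is $b_p\le\binom N{p+1}$. For the lower bound let $M=\lfloor N/((k+1)(p+1))\rfloor$, and apply Proposition~\ref{prop:critical} in $\R^{p+1}$. Extend all spheroids to $\R^n$ by adding the same quadratic form in the other $n-p-1$ variables, with eigenvalue $1$ of multiplicity $m-p$ and eigenvalue $q^2$ of multiplicity $n-m-1$. This leaves $\rho$ unchanged and produces $q$-ellipsoids with $m$ tangent directions. By Lemma~\ref{lem:count},
\[
b_p\ge M^{p+1}-\binom{(p+1)M}p=\Omega(N^{p+1}).
\]
Lemma~\ref{lem:pca} provides the point clouds. The last statement holds because the degree-$p$ barcode of a filtered cell complex has at most as many bars as the complex has $p$-cells.
\end{proof}

\section{Voids in Unions of Ellipsoids}\label{sec:voids}

The bars found in Section~\ref{sec:bars} need not be alive at the same time, so they say nothing about Betti numbers. In this section we use a different construction to prove the following theorem.

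\begin{theorem}\label{thm:voids}
Fix $q>1$ and $n\ge3$.
\begin{enumerate}
\item[(a)] There are $N$ solid ellipsoids in $\R^n$, with all semi-axes in $[1/q,1]$, whose union has $\Omega(N^{n+1-\lfloor\sqrt{2n}\rfloor})$ voids.
\item[(b)] Let $m=n-1$ and $k\ge n$. At scale $1$, the PCA ellipsoids of $N$ points, which are congruent, can have $\Omega(N^3)$ voids if $n=4$, and $\Omega(N^{2n/3})$ voids if $n\ge6$ is divisible by $3$.
\end{enumerate}
\end{theorem}

\begin{remark}
The nerve theorem bounds the number of voids by $\binom Nn$. For $n=4$ more is known. A body is \emph{$\kappa$-round} if each boundary point lies in a ball inside the body whose radius is $\kappa$ times the diameter of the body. Aronov, Efrat, Koltun and Sharir~\cite{AEKS06} proved that the boundary of the union of $N$ $\kappa$-round bodies of constant description complexity in $\R^4$ has $O(N^{3+\eta})$ faces, for every $\eta>0$. Our ellipsoids are $\kappa$-round with $\kappa=1/(2q^2)$, and a slight enlargement puts them in general position without changing the nerve. Each void has its own boundary facet, so the exponent $3$ is optimal.
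\end{remark}

The proof is by induction on the dimension. One step adds $D+1$ dimensions and $O(M)$ ellipsoids, and places a small copy of the previous configuration at each of the $M^D$ points of a grid. The copies are all cut out by the \emph{same} ellipsoids. This is possible because we replace linear coordinates of the previous configuration by quadratic functions that vanish at all grid points. The step can be repeated, and $D$ may grow by one each time.

\subsection{Notation}

A \define{quadric} is a polynomial of degree at most two. We identify its quadratic part with a symmetric matrix $H$.

\begin{definition}
A family of quadrics on $\R^d$ is \define{$(\omega,f)$-round} if all its matrices $H-I$ have operator norm at most $\omega$ and their kernels contain a common subspace of dimension $f$.
\end{definition}

Let $(e_\alpha)$ be such a family and let $1\le D\le f+1$. Split $\R^d=T\times Y$ orthogonally, where $T$ has dimension $D-1$ and lies in the common subspace. Identify $T$ isometrically with $\{t\in\R^D:\sum_it_i=0\}$. Then
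\[
e_\alpha(t,y)=|t|^2+\ip{a_\alpha}t+h_\alpha(y),
\]
where $h_\alpha$ is a quadric on $Y$. The vector $a_\alpha\in\R^D$ is determined up to a multiple of $\mathbf1=(1,\dots,1)$, and we fix any choice.

On $\R^D\times Y\times\R^D\cong\R^{d+D+1}$, with coordinates $(x,y,w)$, put
\[
K=D+1,\qquad\psi_i=w_i+x_i^2,\qquad Q=|y|^2+\sum_{i=1}^D\psi_i,\qquad\sigma_j=j-\sum_{i=1}^Dx_i.
\]
For $0<\theta<1$, $\delta>0$ and $M\ge1$, the \define{lifted family} consists of the quadrics
\begin{align*}
g_{i,j}&=Q+K\bigl[(x_i-j)^2+\theta(x_i-j)-\psi_i\bigr]&&(1\le i\le D,\ 1\le j\le M),\\
g_{0,j}&=Q+2K\theta\,\sigma_j(1+2\sigma_j)&&(1\le j\le DM),\\
\tilde e_\alpha&=Q+2K\bigl[\delta\theta^{-1}\ip{a_\alpha}\psi+\delta^2h_\alpha(y/\delta)-|y|^2\bigr].
\end{align*}
It has $2DM$ more members than $(e_\alpha)$.

\subsection{Multiplying Traps}

\begin{lemma}[Traps of the Lifted Family]\label{lem:multiply}
Suppose that $(e_\alpha)$ has $V$ disjoint traps, and fix $\theta$ and $M$. For all small $\delta$, the lifted family has $VM^D$ disjoint traps.
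\end{lemma}

\begin{proof}
Fix a grid point $(j_1,\dots,j_D)\in\{1,\dots,M\}^D$ and put $j_0=j_1+\dots+j_D$. Introduce global coordinates $(t,\bar y,s,u)\in T\times Y\times\R\times\R^D$ by
\[
x_i=j_i+\delta t_i+\delta^2s/D,\qquad y=\delta\bar y,\qquad\psi_i=\theta\delta t_i+\delta^2u_i .
\]
Since $\sum_it_i=0$, we have $\sigma_{j_0}=-\delta^2s$ and $Q=\delta^2\bar Q$, where $\bar Q=|\bar y|^2+\sum_iu_i$.

Divide all functions by $\delta^2$ and let $\delta\to0$. Every $g_{i,j}$ with $j\ne j_i$ then tends to $+\infty$, because $l^2+\theta l$ and $l(1+2l)$ are positive for all non-zero integers $l$. The other functions converge to
\begin{align*}
G_i&=\bar Q+K\bigl[t_i^2+\theta s/D-u_i\bigr]\qquad(1\le i\le D),\\
G_0&=\bar Q-2K\theta s,\\
\bar e_\alpha&=\bar Q+2K\bigl[\ip{a_\alpha}t+h_\alpha(\bar y)-|\bar y|^2\bigr].
\end{align*}
All limits are locally uniform. Adding up, and using $K=D+1$, we find
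\begin{equation}\label{eq:key}
\bar e_\alpha+G_0+2\sum_{i=1}^DG_i=2K\,e_\alpha(t,\bar y).
\end{equation}

The map $(s,u)\mapsto(G_0,\dots,G_D)$ is affine, and its linear part does not depend on $(t,\bar y)$. This linear part is invertible. Indeed, a vector in its kernel has $\sum_iu_i=0$ by~\eqref{eq:key}, hence $s=0$ by the formula for $G_0$, and hence $u=0$. So $(t,\bar y,G_0,\dots,G_D)$ are global coordinates.

Let $Z$ be a trap of $(e_\alpha)$. Choose $C$ greater than all values of all $2Ke_\alpha$ on $Z$, and set
\[
Z'=\{(t,\bar y)\in Z,\ -1\le G_i\le C\text{ for }0\le i\le D\}.
\]
Consider a point of $\partial Z'$ at which no $G_i$ is negative. Then $(t,\bar y)\in\partial Z$ or some $G_i$ equals $C$. In either case~\eqref{eq:key} shows that some $\bar e_\alpha$ is negative. Next, take $(t,\bar y)\in Z$ with all $e_\alpha$ positive, and take all $G_i$ small and positive. By~\eqref{eq:key}, all $\bar e_\alpha$ are positive there. Thus $Z'$ is a trap of the limit family, and by Lemma~\ref{lem:limit} it gives a trap of the lifted family for small $\delta$.

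Disjoint traps $Z$ give disjoint traps at the same grid point. Traps at different grid points are disjoint for small $\delta$, since their $x$-coordinates converge to those points.
\end{proof}

Every member of the lifted family has the form
\begin{equation}\label{eq:form}
|x|^2+|y|^2+\Delta(x,y)+\ip bw+(\text{an affine function of }x,y),
\end{equation}
with the following quadratic forms $\Delta$ and vectors $b$. Here $H_\alpha$ is the quadratic part of $h_\alpha$, and $\mathbf e_i$ is a standard basis vector.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
&\Delta&b\\\hline
g_{i,j}&0&\mathbf1-K\mathbf e_i\\
g_{0,j}&4K\theta\,(x_1+\dots+x_D)^2&\mathbf1\\
\tilde e_\alpha&2K\delta\theta^{-1}\sum_ia_{\alpha,i}x_i^2+2K\,y^T(H_\alpha-I)y&\mathbf1+2K\delta\theta^{-1}a_\alpha
\end{array}
\]
The $D+1$ vectors $\mathbf1$ and $\mathbf1-K\mathbf e_i$ span $\R^D$ and sum to zero. After a linear change of $w$, they are the vertices of a regular simplex centered at the origin. We may therefore assume that $|b|\to1$ as $\delta\to0$, for every member.

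\begin{lemma}[Restoring Roundness]\label{lem:round}
Let $0<\omega<\frac12$ and $1\le D\le f+1$. Suppose that $N_0$ quadrics on $\R^d$ are $(\omega/(2K),f)$-round and have $V$ disjoint traps. Then there are $N_0+2DM$ quadrics on $\R^{d+D+1}$ that are $(\omega,f+1)$-round and have $VM^D$ disjoint traps. Their minimum values are negative and agree up to a factor of $1+\omega$.
\end{lemma}

\begin{proof}
Choose $\theta$ and then $\delta$ so small that Lemma~\ref{lem:multiply} applies, every $\Delta$ has norm at most $\omega$, and the numbers $|b|^2$ agree up to a factor of $1+\omega/2$. Add $\tau^2|w|^2$ to every member. For small $\tau>0$ the traps survive, by Lemma~\ref{lem:limit}. In the coordinate $W=\tau w$, the function~\eqref{eq:form} has become
\[
|x|^2+|y|^2+|W|^2+\Delta(x,y)+\tau^{-1}\ip bW+(\text{an affine function of }x,y).
\]
The common kernel of the forms $\Delta$ contains the $D$ directions of $W$ and $f-(D-1)$ directions in $Y$. So the family is $(\omega,f+1)$-round. The minimum value is $-|b|^2/(4\tau^2)+O(1)$ as $\tau\to0$, which gives the last claim.
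\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:voids}(a)]
We start on the real line with the quadrics
\begin{equation}\label{eq:base}
(t-j)^2-\tfrac19,\qquad0\le j\le M.
\end{equation}
They are $(0,1)$-round, and the intervals $[j+\frac14,j+\frac34]$ for $0\le j<M$ are disjoint traps. Apply Lemma~\ref{lem:round} $L$ times, using any $D_l$ with $1\le D_l\le l+1$ in step $l$. For every small $\omega>0$ this yields $O(M)$ quadrics that are $(\omega,L+1)$-round. They live in dimension $1+\sum_l(D_l+1)$ and have $M^{1+\sum_lD_l}$ disjoint traps. We can thus obtain $M^{n-L}$ traps in $\R^n$ whenever
\[
2L+1\le n\le1+\frac{L(L+5)}2 .
\]

Take $L=\lfloor\sqrt{2n}\rfloor-1\ge1$, so that $(L+1)^2\le2n\le(L+2)^2-1$. The right inequality above holds because $(L+2)^2-1\le L^2+5L+2$. The left one follows from $n\ge3$ if $L=1$, and from $n\ge\lceil(L+1)^2/2\rceil$ if $L\ge2$.

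The set where one of these quadrics is non-positive is a solid ellipsoid. Its squared semi-axes equal the absolute value of its minimum divided by the eigenvalues of its quadratic part. Any two squared semi-axes in the entire family therefore have ratio at most $(1+\omega)^2/(1-\omega)$. This is less than $q^2$ for small $\omega$, so a dilation puts all semi-axes in $[1/q,1]$. Finally, take $M$ proportional to $N$, and repeat ellipsoids to reach exactly $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:voids}(b)]
Suppose that $D\ge2$, that all $e_\alpha$ have quadratic part $I$, and that each $a_\alpha$ is a non-negative multiple of a standard basis vector. By the table, every $\Delta$ is then the square of a linear form, and this form is as small as we like. Rescale $w$ so that the limit of $|b/2|^2$ as $\delta\to0$ lies in the interior of the range in Example~\ref{ex:two}. For small $\theta$ and $\delta$, the lifted family then consists of limit spheroids, with $(x,y)$ in the role of $x$. By Lemmas~\ref{lem:multiply}, \ref{lem:realize} and~\ref{lem:pca}, it remains to find suitable families $(e_\alpha)$.

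For $n=4$ use~\eqref{eq:base}, with $D=2$ and $Y=\{0\}$. Adding a multiple of $(1,1)$ to $a_\alpha$ makes one coordinate zero and the other non-negative. We obtain $M^3$ traps from $O(M)$ spheroids.

For $n=3D$ use the following quadrics on $T\times\R^D$:
\[
e_{i,j}=|t|^2+Rt_i+|y|^2+D\bigl((y_i-j)^2-y_i^2\bigr)-\frac{2D-1}8,\qquad1\le i\le D,\quad0\le j\le2M.
\]
They describe balls in a multipartite arrangement of the kind used in~\cite{EP23}. For $y\in[0,2M]^D$,
\[
\frac1D\sum_{i=1}^D\min_je_{i,j}=|t|^2+\sum_{i=1}^D\operatorname{dist}(y_i,\mathbb Z)^2-\frac{2D-1}8 .
\]
Consider the $M^D$ disjoint sets $\{|t|\le\frac14\}\times\prod_i[2l_i,2l_i+1]$ with $0\le l_i<M$. If $y$ is on the boundary of the cube, the average is at most $-\frac1{16}$. If $|t|=\frac14$ and $R$ is large, some $e_{i,j}$ is negative, since $\sum_it_i=0$. If $y$ is the center of the cube, the average is at least $\frac18$, and some $t\in T$ of size $O(1/R)$ makes its $D$ terms equal. So these sets are traps for large $R$. Lifting gives $M^{2D}$ traps in dimension $(2D-1)+D+1=n$.
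\end{proof}

\section{Sparse Ellipsoid Filtrations}\label{sec:sparse}

We now show that the size of the filtration can be reduced if a small error is allowed. We freeze and then retire ellipsoids as is done for balls in~\cite{She13,CJS15}. The one change is that an ellipsoid may only be replaced by another of nearly the same shape.

\begin{theorem}\label{thm:sparse}
Fix $n$, $q$ and $\lambda>1$. Consider $N$ ellipsoids with distinct centers whose matrices have eigenvalues in $[1,q^2]$. Let $(C_\eps)$ be their \v{C}ech-type or their Rips-type filtration. There is a filtration $S_\eps\subset C_\eps$ with $O(N)$ simplices in total whose homology is $(\log\lambda)$-interleaved with that of $(C_\eps)$ in the parameter $\log\eps$.
\end{theorem}

\begin{proof}
Write $\lambda=(1+\eta)/(1-\eta)$ and $\|\xi\|_i=(\xi^TA_i\xi)^{1/2}$. By compactness, we can split the indices into $J=J(n,q,\lambda)$ classes such that $\|\cdot\|_j\le(1+\eta)\|\cdot\|_i$ whenever $i$ and $j$ are in one class. Order each class by repeatedly taking a center farthest from those already taken. Let $r_i$ be the distance from $c_i$ to its predecessors, with $r_i=\infty$ for the first center, and put $t_i=qr_i/\eta$.

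By the choice of the order, for all $i$ and $\eps>0$ there is a $j$ in the class of $i$ with $t_j>\eps$ and $|c_i-c_j|\le\eta\eps/q$. Since $(1+\eta)\eps/\lambda+\eta\eps=\eps$, the triangle inequality gives
\begin{equation}\label{eq:cover}
E_i(\eps/\lambda)\subset E_j(\eps),\qquad t_j>\eps .
\end{equation}
Let $K_\eps$ be the complex, of the same type as $C_\eps$, of the sets $E_i(\min\{\eps,t_i\})$. With $t(\sigma)=\min_{i\in\sigma}t_i$, define
\[
S_\eps=\{\sigma:\sigma\in K_{\min\{\eps,\lambda t(\sigma)\}}\}.
\]
This is a filtration, and $S_\eps\subset K_\eps\subset C_\eps$.

\emph{Interleaving.} By~\eqref{eq:cover} there is a simplicial map $C_\eps\to K_{\lambda\eps}$ that sends each vertex to one whose set contains the original set. The inclusions have the same property. Any two maps with this property between the same complexes are contiguous. Hence $(C_\eps)$ and $(K_\eps)$ are interleaved in homology as claimed.

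\emph{Comparing $S_\eps$ with $K_\eps$.} Call $i$ retired if $\lambda t_i<\eps$. The two complexes agree on the other vertices. Deleting a vertex whose link is a cone preserves the homotopy type, so it suffices to remove the retired vertices from both complexes in this way. In $K_\eps$, the vertex $j$ from~\eqref{eq:cover} is not retired and is an apex for the link of a retired $i$. In $S_\eps$, we remove the retired vertices in order of increasing $t_i$. When $i$ is reached, its link is its link in $K_{\lambda t_i}$, restricted to the remaining vertices. Applying~\eqref{eq:cover} at scale $\lambda t_i$ gives a remaining vertex that is an apex. Thus $S_\eps\subset K_\eps$ is a homotopy equivalence.

\emph{Size.} Charge each simplex $\sigma$ to a vertex $i$ with $t_i=t(\sigma)$. If $t_i=\infty$, all vertices of $\sigma$ are among the $J$ first centers. Otherwise they satisfy $t_j\ge t_i$ and $|c_j-c_i|\le(1+\lambda)t_i$. Centers of one class with $t_j\ge t_i$ are at least $\eta t_i/q$ apart. By packing, at most $J(1+2(1+\lambda)q/\eta)^n$ vertices are available, so $i$ is charged $O(1)$ times.
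\end{proof}

By the stability theorem~\cite{CdSGO16}, only $O(N)$ bars $[b,d)$ satisfy $d>\lambda^2b$. For balls, a linear bound on persistent Betti numbers is due to Edelsbrunner, Kahle and Kanazawa~\cite{EKK24}.

\section{Conclusion and Future Directions}

The small size of the alpha complex depends on the balls being exactly round. For every axis ratio $q>1$ we have shown that:
\begin{itemize}
\item an exact model of the union of the ellipsoids of~\cite{CKMRZ} may need $\Theta(N^{p+1})$ cells in each dimension $p\le m$;
\item a single union of nearly round ellipsoids can have a Betti number as large as $N^{n-O(\sqrt n)}$;
\item linear size suffices if births and deaths may move by a fixed factor.
\end{itemize}

Our lower bounds concern the worst case. They use tight clusters and widely separated scales, and by Theorem~\ref{thm:sparse} almost all of their bars are short. They leave room for small exact complexes on evenly spaced samples of a fixed manifold. They also concern the union of the ellipsoids, so the maximum size of Rips-type ellipsoid barcodes is a separate question.

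Two exponents remain undetermined. For $n\ge5$ we do not know the exact exponent of the maximum number of voids. In particular, we do not know whether it is $n-O(1)$, or whether congruent spheroids can reach $n-o(n)$. We also do not know the maximum number of bars in the degrees $m<p<n$.

\end{document}
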